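# A Short Proof of Safe Learning of Regions of Attraction with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can be trusted only on its region of attraction (ROA), which is hard to determine when part of the dynamics is unknown. Berkenkamp, Moriconi, Schoellig, and Krause showed that a Gaussian process model and a Lyapunov function yield estimates that, with high probability, stay inside the true ROA throughout learning. Their argument imports a confidence bound for adaptively collected data and, for exploration, the analysis of a safe optimization algorithm. In this paper, we prove their guarantees from first principles, with the same confidence parameter. An orthogonal projection and the inequality of arithmetic and geometric means bound the model error, at all states at once, in terms of one weighted sum of the noise values. The scalar Azuma–Hoeffding argument then gives the confidence bound. Exploration follows from the pigeonhole principle, with a sum in place of the original product. We also make explicit the side conditions without which the original statements fail.

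## I. Introduction

Experiments on a controlled system are safe if they start in the region of attraction (ROA), from which the controller returns the state to equilibrium. When the model is uncertain, this region has to be learned from those same experiments. Berkenkamp et al. [1] model the unknown dynamics as a Gaussian process (GP) and test the decrease of a Lyapunov function on a grid. Their main result, Theorem 1, states that with high probability all the resulting estimates lie in the true ROA. Their Theorem 2 adds that a variant of the method explores fully after finitely many experiments.

Most of the work behind these theorems is in results quoted from [2] and [3]. In this paper, we prove both theorems without quoting these results or any substitute for them.

*Related work:* The confidence bound used in [1] is [2, Theorem 6]. Its proof, modeled on [4], combines a recursion for the squared error norm with Freedman's inequality and an induction over the events that earlier bounds held.

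Later proofs split the error into a bias term and a noise term, and control the latter by a self-normalized inequality. This inequality has been obtained from Gaussian mixtures of supermartingales [5]–[7], by a limit from finite dimensions [8], by rank-one updates and a Gaussian integral [9], and from regret bounds for online regression [10]. The closest work to ours is that of Martinez-Taboada, Gonzalez, and Ramdas [11]. They observe that the whitened noise term evolves by a contraction and a centered increment, and they apply an inequality of Pinelis [12] for random vectors, followed by Ville's inequality.

We use the same contraction structure, together with several other known ideas. Viewing conditioning as a projection is classical [13]. The error norm that we track and the identity for the information gain appear in [2]. The square root of a squared norm plus a remaining budget is a potential from online learning [14], and tail bounds are derived from pathwise inequalities in [15].

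For exploration, [3] waits for the uncertainty to shrink after each expansion of the safe set. Prajapat et al. [16] instead count uncertain measurements over the whole run, for a different sampling rule. We borrow their count.

*Our contribution:* We place the unknown function and the noise in one Hilbert space and bound the entire posterior error, for every realization of the noise, by a constant plus a scalar martingale. This removes the split into bias and noise, the operator calculus, the mixtures, and the vector-valued and maximal inequalities. For exploration, one count replaces the waiting periods and gives a stronger bound.

Two conditions are missing from the statements in [1]: the grid must resolve the level sets (Assumption 5), and the exploration horizon must allow enough expansion steps (Appendix). We give counterexamples to show that neither can be omitted.

## II. Problem Statement

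The theorems of [1] are stated for a one-dimensional closed-loop system,

$$\dot x=f_\pi(x)+g_\pi(x), \tag{1}$$

where $f_\pi$ is known and $g_\pi$ is unknown. We treat higher dimensions in Sec. VI. The state lies in a compact interval $\mathcal X$ that contains the origin. The ROA is the set of initial states whose solutions converge to the origin.

**Assumption 1.** The function $g_\pi$ lies in the reproducing kernel Hilbert space $\mathcal H_k$ of a nonzero, continuously differentiable kernel $k$, and $\|g_\pi\|_k^2\le B_g$.

Here $B_g$ bounds the squared norm, as in [1, Lemma 1]. Differentiability of a kernel has its usual meaning [17], which includes continuity of $\partial_1\partial_2k$.

**Assumption 2.** The function $f_\pi$ is Lipschitz continuous, and $f_\pi(0)=g_\pi(0)=0$.

For a function $V$, write $\mathcal V(c)=\{x\in\mathcal X: V(x)\le c\}$ and $\dot V=V'\cdot(f_\pi+g_\pi)$.

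**Assumption 3.** We are given a twice continuously differentiable function $V$ with $V(0)=0$ and $V>0$ elsewhere. We are also given a set $\mathcal S_0=\mathcal V(c_0)$, $c_0>0$, such that $\dot V<0$ on $\mathcal S_0\setminus\{0\}$.

**Assumption 4.** Experiment $n$ takes place at a state $x_n$, which may depend on the past, and returns $g_\pi(x_n)+\omega_n$. The noise satisfies $|\omega_n|\le\sigma$, where $\sigma>0$, and has mean zero given $x_n$ and the past.

By the reproducing property,

$$|g_\pi(x)-g_\pi(x')|^2\le B_g\|k(x,\cdot)-k(x',\cdot)\|_k^2=B_g\int_x^{x'}\!\!\int_x^{x'}\partial_1\partial_2k .$$

Thus $g_\pi$ is Lipschitz continuous. So is $\dot V$, as a product of bounded Lipschitz functions. Let $L$ be any Lipschitz constant of $\dot V$, and let $L_V=\|V'\|_\infty$.

Finally, let $\mathcal X_\tau\subset\mathcal X$ be a finite grid such that every state is within $\tau/2$ of a grid point. Passing from the grid to a level set requires that each state not known to be safe has a *tested* grid point nearby. This is implicit in [1], and the following condition ensures it.

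**Assumption 5.** The sets $\mathcal V(c)$ are connected, and $\dot V<0$ at all nonzero states within distance $\tau$ of $\mathcal S_0$.

Connected level sets are also required in the follow-up work [18]. The second part holds for all sufficiently small $\tau$, by Assumption 3 and compactness.

## III. Gaussian Processes (GPs)

Let $y_n$ be the vector of the first $n$ measurements, $K_n=[k(x_i,x_j)]_{i,j\le n}$, and $k_n(x)=(k(x,x_1),\dots,k(x,x_n))$. The posterior mean and variance are

$$\begin{aligned}\mu_n(x)&=k_n(x)(K_n+\sigma^2I)^{-1}y_n,\\ \sigma_n^2(x)&=k(x,x)-k_n(x)(K_n+\sigma^2I)^{-1}k_n(x)^{\mathrm T}.\end{aligned}\tag{2}$$

For $\delta\in(0,1)$, the information capacity and the confidence parameter of [1] are

$$\gamma_n=\max_{x_1,\dots,x_n}\tfrac12\log\det(I+\sigma^{-2}K_n),\qquad \beta_n=2B_g+300\gamma_n\log^3(n/\delta).$$

Both are positive and nondecreasing in $n$.

We give each noise value its own coordinate. Work in the orthogonal sum $\mathcal H_k\oplus\ell^2$, with $e_1,e_2,\dots$ the unit vectors of $\ell^2$. Put $\phi_x=k(x,\cdot)$ and $w_i=\omega_i/\sigma\in[-1,1]$. Let $P_n$ be the orthogonal projection onto the orthogonal complement of the vectors

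$$v_i=\phi_{x_i}+\sigma e_i,\qquad i\le n,$$

with $P_0$ the identity. Define

$$\theta_n=g_\pi+\sum_{i\le n}w_ie_i,\qquad r_n=P_n\theta_n,\qquad b_n=P_ne_n.$$

The $i$th measurement equals $\langle v_i,\theta_n\rangle$, so $r_n$ is the part of $\theta_n$ that the measurements do not reveal. Both $r_{n-1}$ and $b_n$ are determined before $w_n$ is drawn.

**Lemma 1.** For every realization of the data,

(a) $|g_\pi(x)-\mu_n(x)|\le\|r_n\|\,\sigma_n(x)$ for all $x\in\mathcal X$ and $n\ge0$;

(b) $\|r_n\|\le\|r_{n-1}+w_nb_n\|$ for all $n\ge1$;

(c) $\sum_{i\le n}\|b_i\|^2\le\sum_{i\le n}\log\big(1+\sigma^{-2}\sigma_{i-1}^2(x_i)\big)\le2\gamma_n$ for all $n\ge1$.

*Proof.* (a) The Gram matrix of $v_1,\dots,v_n$ is $G=K_n+\sigma^2I$. Hence, for any vectors $h$ and $h'$,

$$\langle P_nh,P_nh'\rangle=\langle h,h'\rangle-\sum_{i,j\le n}\langle h,v_i\rangle\,[G^{-1}]_{ij}\,\langle v_j,h'\rangle .$$

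Comparing with (2) gives $\langle P_n\phi_x,r_n\rangle=g_\pi(x)-\mu_n(x)$ and $\|P_n\phi_x\|=\sigma_n(x)$. Apply the Cauchy–Schwarz inequality.

(b) Since $P_nP_{n-1}=P_n=P_n^2$, we have $r_n=P_n(r_{n-1}+w_nb_n)$.

(c) Put $s_i=\sigma^{-2}\sigma_{i-1}^2(x_i)$. The vector $e_i$ is orthogonal to $\mathcal H_k$ and to $v_1,\dots,v_{i-1}$. The Gram–Schmidt vector $d_i=P_{i-1}v_i=P_{i-1}\phi_{x_i}+\sigma e_i$ therefore satisfies $\|d_i\|^2=\sigma^2(1+s_i)$ and $\langle e_i,d_i\rangle=\sigma$. Since $b_i$ is $e_i$ minus its component along $d_i$,

$$\|b_i\|^2=1-\frac1{1+s_i}\le\log(1+s_i).$$

Finally, $\prod_i\|d_i\|^2=\det G$, so $\prod_i(1+s_i)=\det(I+\sigma^{-2}K_n)\le e^{2\gamma_n}$. ∎

Thus $r_n$ starts at $g_\pi$, takes centered steps of total squared length at most $2\gamma_n$, and is otherwise only shortened. This is all that the confidence bound needs.

**Lemma 2.** With probability at least $1-\delta$, we have $\|r_{n-1}\|^2\le\beta_n$ for all $n\ge1$.

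*Proof.* For $n=1$, this holds because $r_0=g_\pi$. Fix $n\ge2$. For $0\le i<n$, add the unspent part of the budget $2\gamma_n$ to the squared norm and define

$$Y_i=\Big(\|r_i\|^2+2\gamma_n-\sum_{j\le i}\|b_j\|^2\Big)^{1/2}.$$

By Lemma 1(c), $Y_i\ge\|r_i\|$. Hence $\alpha_i=\langle r_{i-1},b_i\rangle/Y_{i-1}$, with $0/0=0$, satisfies $|\alpha_i|\le\|b_i\|$. Squaring Lemma 1(b) and using $w_i^2\le1$ gives

$$Y_i^2\le Y_{i-1}\,(Y_{i-1}+2\alpha_iw_i).$$

By the inequality of arithmetic and geometric means, $Y_i\le Y_{i-1}+\alpha_iw_i$. Summing over $i$,

$$\|r_{n-1}\|\le\sqrt{B_g+2\gamma_n}+W,\qquad W=\sum_{i=1}^{n-1}\alpha_iw_i,\qquad\sum_{i=1}^{n-1}\alpha_i^2\le2\gamma_n. \tag{3}$$

We bound $W$ by the Azuma–Hoeffding argument. By convexity, $e^{sw_i}\le\cosh s+w_i\sinh s$, and the right side has conditional mean $\cosh s\le e^{s^2/2}$. Each $\alpha_i$ is determined before $w_i$ is drawn. Successive conditioning thus gives $\mathbb E\exp(\lambda W-\frac{\lambda^2}2\sum_i\alpha_i^2)\le1$, and so $\mathbb Ee^{\lambda W}\le e^{\lambda^2\gamma_n}$. With $t=\sqrt{8\gamma_n\log(n/\delta)}$ and $\lambda=t/(2\gamma_n)$, Markov's inequality yields

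$$\Pr(W>t)\le e^{-t^2/(4\gamma_n)}=\delta^2/n^2.$$

These probabilities sum to less than $\delta$ over $n\ge2$. If $W\le t$, then (3) and $\log(n/\delta)>2/3$ give

$$\|r_{n-1}\|^2\le2B_g+4\gamma_n+2t^2\le2B_g+22\gamma_n\log(n/\delta)\le\beta_n.\qquad∎$$

The rest of the argument is deterministic.

## IV. Lyapunov Stability

In this section, we turn the confidence bound into an estimate of the ROA. After $n-1$ experiments, the upper confidence bound on $\dot V$ is

$$u_n(x)=V'(x)\big(f_\pi(x)+\mu_{n-1}(x)\big)+\beta_n^{1/2}|V'(x)|\,\sigma_{n-1}(x).$$

On the event of Lemma 2, Lemma 1(a) gives, for all $x\in\mathcal X$ and $n\ge1$,

$$\dot V(x)\le u_n(x)\le\dot V(x)+2L_V\beta_n^{1/2}\sigma_{n-1}(x). \tag{4}$$

For a set $A$ of accepted states, define

$$c(A)=\min\{V(z):z\in\mathcal X_\tau\setminus A\},\qquad R_l(A)=\mathcal V(c(A)),$$

with $\min\emptyset=\infty$. Then $c(A)$ is the supremum of the levels $c$ for which $\mathcal V(c)\cap\mathcal X_\tau\subseteq A$. The maximum over such levels in [1] is not attained. Reading it as a supremum gives the largest estimate, and hence the strongest safety claim.

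**Lemma 3.** If $\dot V(z)<-L\tau$ for every grid point $z\in A\setminus\mathcal S_0$, then $R_l(A)$ is forward invariant and contained in the ROA.

*Proof.* Suppose that $\dot V(x)\ge0$ at some nonzero $x$ in the interval $R_l(A)$. By symmetry, let $x>0$. Such points lie more than $\tau$ from $\mathcal S_0$ by Assumption 5, so by continuity we can take the smallest positive one. Then $V'$ has no zero on $(0,x)$, and $V$ increases strictly on $[0,x]$.

Let $z$ be the largest grid point below $x$. It exists because $x>\tau$, and it satisfies $x-z\le\tau$. Hence $z>0$ and $z\notin\mathcal S_0$. Also, $V(z)<V(x)\le c(A)$, so $z\in A$. This gives $\dot V(x)\le\dot V(z)+L\tau<0$, a contradiction.

Thus $\dot V<0$ on $R_l(A)\setminus\{0\}$. There $V'$ has the sign of $x$, so the vector field points strictly toward the origin. Every solution that starts in $R_l(A)$ moves monotonically toward the origin and converges to an equilibrium, which can only be the origin. ∎

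**Theorem 1.** Under Assumptions 1–5, let $D_n=\{z\in\mathcal X_\tau:u_n(z)<-L\tau\}$ and $c_n=c(D_n)$. With probability at least $1-\delta$, for all $n\ge1$, both

$$\mathcal S_n=\mathcal S_0\cup\mathcal V(c_n)\qquad\text{and}\qquad\mathcal S_n^+=R_l(\mathcal S_0\cup D_n)$$

are contained in the ROA of (1).

*Proof.* By (4), Lemma 3 applies to $A=\mathcal S_0\cup D_n$. Moreover, $c(A)\ge\max(c_0,c_n)$, so $\mathcal S_n\subseteq\mathcal S_n^+$. ∎

The claim about $\mathcal S_n$ is [1, Theorem 1]. The larger set $\mathcal S_n^+$ exempts the grid points in $\mathcal S_0$ from the test, which is what allows the estimate to grow. Indeed, a grid point closest to the origin has $\dot V\ge-L\tau/2$, so it fails the test whenever (4) holds. If $\mathcal S_0$ contains this point, then (4) gives $\mathcal S_n=\mathcal S_0$ directly, without Assumption 5.

## V. Active Learning

Theorem 1 places no restriction on how the states $x_n$ are chosen from past data. In particular, it covers the rule of [1],

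$$x_n\in\operatorname*{argmax}_{x\in\mathcal S_n}\sigma_{n-1}(x), \tag{5}$$

and the same rule over $\mathcal S_n^+$. With probability at least $1-\delta$, every state selected in this way lies in the ROA.

For the variant in [1] that enlarges the estimate by means of the Lipschitz constant, rule (5) also explores fully. Only a limited number of steps can have large variance, and only a limited number can accept a new grid point. Exploration is complete at any step that does neither. Theorem 2 in the Appendix gives the statement and the proof.

## VI. Extension to Multiple Dimensions

For compact $\mathcal X\subset\mathbb R^q$, the extension outlined in [1] models $g_\pi$ as one function on $\mathcal X\times\{1,\dots,q\}$. Each experiment then supplies $q$ scalar measurements. Lemmas 1 and 2 use nothing about the domain, so for independent noise components they apply with $\beta_{nq}$ in place of $\beta_n$. For dependent components with $\|\omega\|\le\sigma$, treat each experiment as one step in the proof of Lemma 2. Its increment $\sum_jw_jb_j$ is centered and has squared norm at most $\sum_j\|b_j\|^2$, which is all that the proof uses.

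The error in $\dot V(x)$ is the inner product of the residual $r$ with $\sum_j\partial_jV(x)\phi_{(x,j)}$. As in Lemma 1(a), it is at most $\beta_{nq}^{1/2}$ times the posterior standard deviation of $\dot V(x)$. It remains to replace Lemma 3. Let $V$ be defined on $\mathbb R^q$, let $H$ bound the norm of its Hessian within distance $\tau$ of $\mathcal X$, and let $L$ again be a Lipschitz constant of $\dot V$.

**Lemma 4.** Suppose that the second part of Assumption 5 holds and that $\|\nabla V\|>H\tau/2$ on $\mathcal X\setminus\mathcal S_0$. Let $A$ be as in Lemma 3. If $c\le c(A)$ and $\{x\in\mathbb R^q:V(x)\le c\}\subseteq\mathcal X$, then $\mathcal V(c)$ is contained in the ROA.

*Proof.* Let $x\in\mathcal V(c)$ lie more than $\tau$ from $\mathcal S_0$, and put $\nu=\nabla V(x)/\|\nabla V(x)\|$. Consider the closed ball of radius $\tau/2$ around $x-\tau\nu/2$. Each point $z\ne x$ of this ball satisfies $\|z-x\|^2\le\tau\langle\nu,x-z\rangle$. Hence $\|z-x\|\le\tau$ and, by Taylor's theorem,

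$$V(z)-V(x)\le\Big(\frac H2-\frac{\|\nabla V(x)\|}\tau\Big)\|z-x\|^2<0.$$

In particular, the center is interior to $\mathcal X$. Every small shift of the ball in the direction $-\nu$ therefore contains a grid point, and it excludes $x$. Since the grid is finite, the ball itself contains a grid point $z\ne x$. Then $z\in A\setminus\mathcal S_0$, so $\dot V(x)\le\dot V(z)+L\tau<0$.

Thus $\dot V<0$ on $\mathcal V(c)\setminus\{0\}$, and solutions remain in $\mathcal V(c)$. On each compact set $\{a\le V\le c\}$ with $a>0$, $\dot V$ is bounded away from zero. Hence $V(x(t))\to0$ and $x(t)\to0$. ∎

The gradient condition holds for all small $\tau$ if the origin is the only critical point of $V$.

## VII. Discussion

The simplification comes from (3), which reduces a statement about infinitely many states to one about a real random variable before any probability is used. The proof also shows that, for $n\ge2$, the term $300\log^3(n/\delta)$ in $\beta_n$ can be replaced by $22\log(n/\delta)$.

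Like [1], we use bounded noise. The mixture bounds [5]–[9] allow sub-Gaussian noise and are sharper when $\gamma_n$ is large. However, they contain a term $\log(1/\delta)$ that is not multiplied by $\gamma_n$, so they do not by themselves justify the parameter $\beta_n$ of [1] when $\gamma_n$ is small. For general kernels and adaptive designs, the dependence on $\gamma_n$ cannot be removed [19].

Neither part of Assumption 5 can be deleted. Let $\mathcal X=[-3,3]$, $g_\pi=0$, and $c_0=1/16$, and take the grid $\{\pm\frac12,\pm\frac32,\pm\frac52\}$ with $\tau=1$. In both examples below, the level sets with $c<1/4$ contain no grid point, so both methods of [1] accept them regardless of the data.

- Let $V=x^2$ and $f_\pi=9x^3-x$. Only the second part of Assumption 5 fails, and the estimate contains the equilibrium $1/3$.
- Let $V=x^2$ outside $(\frac32,\frac52)$, and modify it smoothly inside so that its minimum there is $V(2)=1/9$. Let $f_\pi=-V'$. Only the first part fails, and the estimate contains the equilibrium $2$.

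## VIII. Conclusion

We gave self-contained proofs of the safety and exploration guarantees of Berkenkamp et al. Safety follows from a projection, a scalar tail bound, and the Lipschitz continuity of $\dot V$. Exploration follows from the same projection and a count of two kinds of steps.

## References

[1] F. Berkenkamp, R. Moriconi, A. P. Schoellig, and A. Krause, "Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes," *IEEE CDC*, 2016. Extended version: arXiv:1603.04915.

[2] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010. Extended version: arXiv:0912.3995.

[3] Y. Sui, A. Gotovos, J. W. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[4] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," *COLT*, 2008.

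[5] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[6] Y. Abbasi-Yadkori, *Online Learning for Linearly Parametrized Control Problems*, Ph.D. thesis, University of Alberta, 2013.

[7] S. R. Chowdhury and A. Gopalan, "On kernelized multi-armed bandits," *ICML*, 2017.

[8] J. Whitehouse, Z. S. Wu, and A. Ramdas, "On the sublinear regret of GP-UCB," arXiv:2307.07539, 2023.

[9] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," arXiv:2605.05967, 2026, Appendix C.2.

[10] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[11] D. Martinez-Taboada, T. Gonzalez, and A. Ramdas, "Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity," arXiv:2511.03606, 2025.

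[12] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, 1994.

[13] R. E. Kalman, "A new approach to linear filtering and prediction problems," *Journal of Basic Engineering*, vol. 82, 1960.

[14] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," *COLT*, 2008.

[15] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," *COLT*, 2017.

[16] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," arXiv:2402.06562, 2024.

[17] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

[18] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," *NIPS*, 2017.

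[19] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772, 2026.

## Appendix

### A. Full Exploration Proof

The baseline of [1] knows $\dot V$ to accuracy $\epsilon$ on its current estimate. It enlarges a set $A$ of accepted states to

$$R_\epsilon(A)=A\cup\{z\in\mathcal X_\tau:\ \exists x\in R_l(A),\ \dot V(x)+\epsilon+L|z-x|<-L\tau\}.$$

We evaluate $\dot V$ at the known state $x$, as the text of [1] describes; the displayed formula there has $z$ in its place. Both $R_l$ and $R_\epsilon$ preserve inclusions. Since the grid is finite, the iterates of $R_\epsilon$ starting from $\mathcal S_0$ stabilize at a set $\overline R_\epsilon$. This is the smallest set $A\supseteq\mathcal S_0$ with $R_\epsilon(A)=A$.

The algorithm uses $\bar u_n=\min_{i\le n}u_i$ in place of $\dot V+\epsilon$. Starting from $A_0=\mathcal S_0$, it sets

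$$A_n=\mathcal S_0\cup\{z\in\mathcal X_\tau:\ \exists x\in R_l(A_{n-1}),\ \bar u_n(x)+L|z-x|<-L\tau\}.$$

In this appendix, $\mathcal S_n=R_l(A_n)$ for $n\ge1$, and $x_n$ is chosen by (5). In [1], $A_n$ may also contain further states off the grid, and $\bar u_n$ is capped at zero on $\mathcal S_0$. Neither affects $\mathcal S_n$.

Put

$$N=|\overline R_0\cap\mathcal X_\tau|,\qquad C=\frac8{\log(1+\sigma^{-2})},\qquad M_m=\frac{CL_V^2\beta_m\gamma_m}{\epsilon^2}.$$

The constant $L_V$ is written $L_{\partial V}$ in the appendix of [1]. The constant $C$ comes from [2], [3], and we adopt the normalization $k(x,x)\le1$ under which it was derived. Other kernels are covered after the proof.

**Theorem 2.** Under Assumptions 1–5, for any $\epsilon>0$, the following hold jointly with probability at least $1-\delta$:

(i) For all $n\ge1$, $\mathcal S_n\subseteq R_l(\overline R_0)$, and this set is contained in the ROA.

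(ii) If $m\ge N+M_m$, then $R_l(\overline R_\epsilon)\subseteq\mathcal S_n$ for all $n\ge m$.

*Proof.* Work on the event of Lemma 2, so that (4) holds.

(i) Since $\bar u_n\ge\dot V$, we have $A_n\subseteq R_0(A_{n-1})$. By induction, $A_n\subseteq\overline R_0$. Every $z\in\overline R_0\setminus\mathcal S_0$ satisfies $\dot V(z)\le\dot V(x)+L|z-x|<-L\tau$ for some $x$, so Lemma 3 applies to $\overline R_0$.

(ii) Since $\bar u_n$ is nonincreasing in $n$, induction gives $A_n\subseteq A_{n+1}$. Put $\eta=\epsilon^2/(4L_V^2\beta_m)$. Call a step $n\in\{1,\dots,m\}$ *expanding* if $A_{n+1}\ne A_n$, and *uncertain* if $\sigma_{n-1}^2(x_n)>\eta$.

At most $N$ steps are expanding, because each adds a grid point of $\overline R_0$. If any step is uncertain, then $\eta\le1$. By concavity, each uncertain step then contributes more than

$$\log(1+\sigma^{-2}\eta)\ge\eta\log(1+\sigma^{-2})=8\eta/C$$

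to the middle sum in Lemma 1(c). Hence fewer than $2\gamma_mC/(8\eta)=M_m$ steps are uncertain.

Some step $n\le m$ is therefore of neither kind. By (4) and (5), $\bar u_{n+1}\le u_n\le\dot V+\epsilon$ on $\mathcal S_n=R_l(A_n)$. Consequently,

$$R_\epsilon(A_n)\subseteq A_{n+1}=A_n.$$

Thus $\overline R_\epsilon$ is contained in $A_n$ and in all later sets. Applying $R_l$ gives the claim. ∎

The normalization of $k$ was used only to obtain $\eta\le1$. For any bounded kernel, the theorem holds as stated when $\epsilon^2\le4L_V^2\beta_m$. It holds for every $\epsilon$ if $M_m$ is replaced by $2\gamma_m/\log(1+\sigma^{-2}\eta)$.

The horizon in [1, Theorem 2] is the smallest $n^*$ with $n^*\ge(N+1)M_{n^*}$. Whenever $n^*>N$, we have

$$n^*\ge(N+1)\max(1,M_{n^*})\ge N+M_{n^*},$$

and Theorem 2 gives the conclusion stated there,

$$R_l(\overline R_\epsilon)\subseteq\mathcal S_{n^*}\subseteq R_l(\overline R_0).$$

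When $n^*\le N$, the first inclusion can be false, because the algorithm expands only once per experiment. Take $\mathcal X=[-1,1]$, $V=x^2$, $f_\pi=-x$, $g_\pi=0$, and $\mathcal S_0=[-\frac12,\frac12]$. Let the grid consist of the multiples of $\tau=0.01$, and let $\epsilon=0.1$, $B_g=\sigma=1$, and $L\in[4,5]$. For a sufficiently small constant kernel, $\beta_1\gamma_1$ is so small that $n^*=1$.

The baseline accepts each grid point outside $\mathcal S_0$ from its inner neighbor, so $R_l(\overline R_\epsilon)=\mathcal X$. However, $R_l(A_0)=[-0.51,0.51]$, and on this set $u_1\ge\dot V\ge-0.5202$. The first step therefore accepts no grid point with $|z|>0.63$, and $\mathcal S_1\subseteq[-0.64,0.64]\ne\mathcal X$.
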